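# Budget-Constrained Bandits with Refunds: The Minimax Price of a Small Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budget-constrained bandits in which a pull may refund part of the budget, while every arm has mean cost at least $\mu_*>0$. Cayci, Eryilmaz and Srikant showed that, under moment conditions, each fixed instance admits $O(\log B)$ regret for a budget $B$. We determine how far this guarantee can be made uniform. For $K$ arms with costs in $[-1,1]$ and bounded rewards of mean at least $1/2$, the best guaranteed fraction $\rho$ of the oracle reward satisfies
$$\rho\asymp\min\{1,\,1/K+x\},\qquad 1-\rho\asymp\min\{1,\,1/x\},\qquad x=\sqrt{B\mu_*/K}.$$
Hence the effective budget for learning is $B\mu_*$, whereas for nonnegative costs it is $B$ up to logarithms. The main tool is a non-asymptotic lower bound on the budget spent on suboptimal arms, whose second-order constant is sharp. As the drift vanishes, no policy guarantees more than a blindly chosen arm, at any budget, even for Gaussian arms with known covariance. In contrast, one known arm with exactly zero drift makes the regret tend to zero.

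## 1 Introduction

In a budget-constrained bandit problem, each pull has a random cost, and play ends when the accumulated cost exceeds a budget $B$. Most of the literature takes costs to be nonnegative. Cayci et al. (2020) allow negative costs, which arise when an action can return more money or energy than it uses. They require a positive mean cost, or *drift*, and obtain logarithmic upper and lower regret bounds of the familiar form. For a fixed instance and $B\to\infty$, refunds therefore appear harmless.

This paper shows that refunds change what can be guaranteed in advance. Consider a gambler who has $B$ chips and wants to play as long as possible on $K$ machines with unknown odds. If each play costs $0$ or $1$, a large fortune secures nearly the playing time of the best machine. If each play costs $\pm1$ and all machines are unfavorable, no fortune guarantees more than a $1/K$ fraction of it. We determine the transition between these two behaviors as a function of the smallest drift.

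### 1.1 Main Contributions

1. **Minimax dependence on the drift:** We determine both the guaranteed fraction of the oracle reward and the relative regret up to universal constants. Costs and rewards may be arbitrarily correlated (see Sections 3 and 4).

2. **A sharp bound on wasted budget:** When one good arm is hidden among $K$, every policy spends at least $(K-1)(1-e^{-\delta B/K})/\delta$ on the others, where $\delta$ measures their separation. For $\pm1$ costs, this gives the exact second term of the minimax fraction (see Section 5).

3. **Limits of the positive-drift condition:** Learning fails near every nondegenerate bounded or Gaussian law with zero drift and positive mean reward. If zero drift itself is allowed, the logarithmic regret lower bound fails (see Section 6).

### 1.2 Related Work

For nonnegative random costs, logarithmic regret is obtained in (Ding et al., 2013; Xia et al., 2015). In (Badanidiyuru et al., 2013), the worst-case regret is bounded by $\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}$, up to logarithmic factors in the horizon. For rewards of constant order, this gives a fraction $1-\tilde O(\sqrt{K/B})$ of the oracle reward. Our results show that this guarantee does not extend to the signed costs of Cayci et al. (2020), whose model we use.

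Replenishment is studied in (Kumar and Kleinberg, 2022), with a finite horizon, drifts separated from zero, and an arm that safely restores the budget. Bandits with a ruin barrier go back at least to (Berry and Fristedt, 1980). The closest impossibility result is in (Riou et al., 2022), where some arm can sustain play forever and no policy has sublinear regret on all instances. In our model ruin is certain and every fixed instance is learnable.

The prior with one good arm is that of (Feldman, 1962; Rodman, 1978), where the horizon is fixed. Their myopic rule suggested our potential function. For large $B\mu_*$, we adapt the standard lower bound of Auer et al. (2002). The new lower-bound argument is needed when $B\mu_*=O(K)$.

## 2 System Setup

There are $K\ge2$ independent arms. Arm $k$ produces i.i.d. integrable cost-reward pairs $(X,R)$, with drift $\mu_k=\mathbb E X>0$ and mean reward $a_k$. Let $r_k=a_k/\mu_k$ and $r^*=\max_kr_k$. A policy $\pi$ is non-anticipating, may randomize, and may know $B$ and the class of instances.

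Let $S_n$ be the total cost of the first $n$ pulls, and let
$$N=\inf\{n:S_n>B\}.$$
The policy collects the reward $\mathrm{REW}_\pi$ of pulls $1,\dots,N$, of which $T_k$ go to arm $k$. When convenient, we continue the policy beyond $N$ without counting the later pulls.

Truncating the costs from above and applying optional stopping shows that $\mathbb EN<\infty$. Wald's identity then gives
$$\mathbb ES_N=\sum_k\mu_k\mathbb ET_k,\qquad \mathbb E\,\mathrm{REW}_\pi=\sum_kr_k\mu_k\mathbb ET_k.\tag{1}$$
Thus $\mu_k\mathbb ET_k$ is the expected budget spent on arm $k$. The oracle reward is $\mathrm{OPT}=\sup_\pi\mathbb E\,\mathrm{REW}_\pi$, and the regret is $\mathrm{OPT}-\mathbb E\,\mathrm{REW}_\pi$. The *blind policy* draws one arm uniformly and never leaves it.

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 3 The Guaranteed Fraction of the Oracle Reward

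**Definition 1 (Minimax Fraction).** Let $\mathcal C(\mu_*)$ be the class of instances with $X\in[-1,1]$, $R\in[0,1]$, $\mu_k\ge\mu_*$ and $a_k\ge1/2$ for every arm. Set
$$\rho=\sup_\pi\ \inf_{\mathcal C(\mu_*)}\ \frac{\mathbb E\,\mathrm{REW}_\pi}{\mathrm{OPT}}.$$
A *coin* is an arm with $X\in\{-1,1\}$ and $R=1$. Restricting the infimum to instances made of coins defines $\rho_{\rm coin}\ge\rho$.

By (1), we have $r^*B\le\mathrm{OPT}\le r^*(B+1)$ on $\mathcal C(\mu_*)$. For coins and integer $B$, the total cost is always $\bar B=B+1$, so $\mathrm{OPT}=r^*\bar B$.

**Theorem 1 (Minimax Dependence on the Drift).** *Let $B\ge K\ge2$ be integers, let $0<\mu_*\le1/4$, and put $x=\sqrt{B\mu_*/K}$. Then*
$$\rho\asymp\min\Big\{1,\frac1K+x\Big\},\qquad 1-\rho\asymp\min\Big\{1,\frac1x\Big\}.$$
*The same holds for $\rho_{\rm coin}$.*

*Proof.* The proof combines the results of Sections 4 and 5, and is given in Appendix D. ∎

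**Remark 1.** There are three regimes.

- If $B\mu_*\le1/K$, the blind policy is minimax optimal up to a constant factor.
- If $1/K\le B\mu_*\le K$, the optimal fraction is of order $\sqrt{B\mu_*/K}$.
- If $B\mu_*\ge K$, the optimal relative regret is of order $\sqrt{K/(B\mu_*)}$.

In particular, uniformly vanishing relative regret is possible if and only if $B\mu_*/K\to\infty$.

## 4 Algorithms for Bounded Cost and Reward

In this section, the instance belongs to $\mathcal C(\mu_*)$, the budget is at least $1$, and $\mu=\min_k\mu_k$.

### 4.1 Large Effective Budget: Algorithm `MOSS-R`

We use the following result of Audibert and Bubeck (2009): for $K$ arms with i.i.d. losses in $[0,1]$ and a known horizon $n$, the MOSS policy has expected pseudo-regret at most $49\sqrt{Kn}$. To apply it, we linearize the reward rate in the manner of Dinkelbach (1967).

`MOSS-R` works in blocks $i=0,1,\dots$ of length $n_i=\lceil(3/2)^i\rceil$, starting with $\lambda_0=0$. In block $i$, it runs a fresh copy of MOSS on the losses $X-\lambda_iR\in[-3,1]$, rescaled to $[0,1]$. If $\bar Y_i$ is the average unscaled loss in the block, then $\lambda_{i+1}$ is the projection of $\lambda_i+\bar Y_i$ onto $[0,2]$.

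**Proposition 1 (Reward of `MOSS-R`).** *Under `MOSS-R`,*
$$\mathbb E\,\mathrm{REW}\ge r^*\big(B-C\sqrt{KB/\mu}\big).$$

*Proof.* See Appendix A. ∎

### 4.2 Small Effective Budget: Algorithm `SCAN`

When $B\mu<K$, the controller cannot afford to examine every arm. `SCAN`$(\theta)$ examines arms one at a time by one-sided sequential tests, an idea going back to Page (1954). In each *session*, it draws an arm uniformly, with replacement. The session ends at the first $t$ for which its $t$ pulls have total cost at least $\theta t+1/\theta$.

**Proposition 2 (Reward of `SCAN`).** *If $\theta\ge2\mu$ and $\theta B\ge8$, then under `SCAN`$(\theta)$,*
$$\frac{\mathbb E\,\mathrm{REW}}{\mathrm{OPT}}\ge\frac1{512}\min\Big\{\frac\mu\theta,\frac{\theta B}K\Big\}.$$

*Proof.* See Appendix B. ∎

## 5 Lower Bounds for Arbitrary Policies

Let $P$ and $Q$ be mutually absolutely continuous cost-reward laws with positive drifts $\mu_P$ and $\mu_Q$. Under $\mathbb P_k$, arm $k$ has law $Q$ and all other arms have law $P$. The *wasted budget* of a policy is
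$$W=\frac1K\sum_{k=1}^K\mu_P\,\mathbb E_k[N-T_k].$$

**Theorem 2 (Wasted Budget).** *Suppose that, for some $\delta>0$,*
$$\log\frac{dQ}{dP}(X,R)\ge-\delta X\quad\text{almost surely}.\tag{2}$$
*Then, for every $B>0$ and every policy,*
$$W\ \ge\ \frac{K-1}{\delta}\big(1-e^{-\delta B/K}\big)\ \ge\ \frac{K-1}K\,B\Big(1-\frac{\delta B}{2K}\Big).$$

*Proof.* The proof uses a potential that distributes the remaining budget over the arms' log-likelihood ratios by water-filling. It is given in Appendix C. ∎

**Remark 2.** Condition (2) says that survival is almost never evidence against an arm. If a policy stays with one arm, the likelihood ratio in favor of that arm remains at least $e^{-\delta B}$ until the budget is gone. A lucky streak can finance exploration, but the policy must then leave its most promising arm. Theorem 2 shows that this trade gains little when $\delta B$ is small.

**Corollary 1 (Coins).** *Under the hypotheses of Theorem 1, let $t=\sqrt{2\bar B\mu_*/K}$. Then*
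$$\rho_{\rm coin}\le1-\frac{K-1}K\cdot\frac{1-e^{-t}}{t+t^2/2}\le\frac1K+\frac{K-1}K\,t.$$

*Proof.* Put $\delta=tK/\bar B<3/4$, and let $Q$ and $P$ be coins with drifts $\mu_*$ and $\mu_*+\delta$. Condition (2) holds because
$$\log\frac{1+\mu_*}{1+\mu_*+\delta}\ge-\delta,\qquad\log\frac{1-\mu_*}{1-\mu_*-\delta}\ge\delta.$$
By (1),
$$\frac{\mathbb E_k\mathrm{REW}_\pi}{\mathrm{OPT}}=1-\frac{\delta\,\mathbb E_k[N-T_k]}{\bar B}.\tag{3}$$
All budgets in $[B,\bar B)$ give the same $N$, so Theorem 2 yields $\delta W\ge(K-1)(1-e^{-t})$. Averaging (3) over $k$ and using $\bar B\mu_P=K(t+t^2/2)$ gives the first inequality. The second follows from $1-e^{-t}\ge t-t^2/2$. ∎

For example, $\mu_*=B^{-2}$ limits every policy to a fraction $1/K+2/\sqrt{KB}$. The next result shows that the constant in Corollary 1 is exact. Hence the coefficient of $\delta B$ in Theorem 2 cannot be reduced.

**Theorem 3 (Exact Second Term).** *Fix integers $B\ge K\ge2$ such that $K$ divides $\bar B$. As $\mu_*\to0$,*
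$$\rho_{\rm coin}=\frac1K+(1+o(1))\,\frac{K-1}K\sqrt{\frac{2\bar B\mu_*}{K}}.$$

*Proof.* A policy matching Corollary 1 is constructed in Appendix E. ∎

## 6 The Boundary of Zero Drift

### 6.1 Vanishing Drift

The failure of learning is not special to coins. Let $\nu$ be a bounded or jointly Gaussian law of $(X,R)$ with $\mathbb EX=0$, $\mathrm{Var}(X)>0$ and $\mathbb ER>0$. Define
$$d\nu_\theta=e^{\theta X-\psi(\theta)}d\nu,\qquad\psi(\theta)=\log\mathbb E_\nu e^{\theta X}.$$
For $\theta>0$, the drift of $\nu_\theta$ is positive. In the Gaussian case, all these laws have the same covariance matrix.

**Theorem 4 (Optimality of the Blind Policy).** *Let $P=\nu_\theta$ and $Q=\nu_{\theta^2}$. For every $B>0$ and $K\ge2$,*
$$\lim_{\theta\downarrow0}\ \sup_\pi\ \min_k\ \frac{\mathbb E_k\mathrm{REW}_\pi}{\mathrm{OPT}}=\frac1K,$$
*and the blind policy attains this limit.*

*Proof.* See Appendix F. ∎

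The policy here may know both $P$ and $Q$. Thus neither light tails nor knowledge of the cost-reward correlation can replace a lower bound on the drift.

### 6.2 Exactly Zero Drift

When all drifts are positive, Theorem 3 of Cayci et al. (2020) gives a regret lower bound of order $\log B$ for uniformly good policies. The following example shows that strict positivity is needed. It uses fair bets to exploit a convex value function, as in (Dubins and Savage, 1965).

**Proposition 3 (A Fair Bet Removes the Regret).** *Add a known arm with zero reward and a cost uniform on $\{-1,1\}$. There is a policy whose regret is $O(B^{-1/2})$, for integer $B\to\infty$, on every instance of $\bigcup_{\mu_*>0}\mathcal C(\mu_*)$ so augmented.*

*Proof.* Applying (1) at time $N\wedge n$ and letting $n\to\infty$ shows that $\mathrm{OPT}\le r^*(B+1)$ still holds. Fix an integer $L>B$, and pull the new arm until the remaining budget is $-1$ or $L$. The second outcome has probability $(B+1)/(L+1)$. If it occurs, run `MOSS-R` on the original arms. By Proposition 1, the regret is at most
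$$r^*\,\frac{B+1}{L+1}\Big(1+C\sqrt{KL/\mu}\Big).$$
Take $L=B^3$. ∎

**Remark 3.** For fixed $B$, letting $L\to\infty$ in this proof gives a fraction tending to $1$, even on the instances of Corollary 1. Yet the budget still permits at most $\bar B/\mu_P$ expected pulls of $P$-arms. A Kullback–Leibler bound based on that count alone therefore cannot prove Theorem 2. At small drift, the reward comes from rare, long runs, on which the best arm is easy to identify.

## 7 Conclusions

We showed that the effective budget of a bandit problem with refunds is $B\mu_*$, and determined the minimax performance in terms of it up to universal constants. For coins with $K\mid B+1$, we also found the exact second term as the drift vanishes. Theorem 2 assumes that the suboptimal arms share one law. We leave open whether the blind policy is asymptotically optimal for every randomly ordered collection of coins as all their drifts tend to zero.

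## A Proof of Proposition 1

Let $\lambda=1/r^*\in(0,2]$ and $f(l)=\min_k(\mu_k-la_k)$. Then $f$ is $1$-Lipschitz and $f(\lambda)=0$. Since $a_k\in[1/2,1]$, the map $l\mapsto l+f(l)$ is $\frac12$-Lipschitz, with fixed point $\lambda$.

Let $\mathcal G_i$ be the history before block $i$. Let $E_i\in\mathcal G_i$ be the event that the budget has not been exceeded before that block. With $I_s$ the arm pulled at time $s$, set
$$D_i=\sum_{s\in\text{block }i}\big(\mu_{I_s}-\lambda_ia_{I_s}-f(\lambda_i)\big)\ge0.$$
The MOSS bound gives $\mathbb E[D_i\mid\mathcal G_i]\le196\sqrt{Kn_i}$. Moreover, $n_i(\bar Y_i-f(\lambda_i))-D_i$ is a sum of $n_i$ bounded martingale differences. Hence
$$\mathbb E\big[|\bar Y_i-f(\lambda_i)|\,\big|\,\mathcal G_i\big]\le C\sqrt{K/n_i}.$$

Put $e_i=\mathbb E[|\lambda_i-\lambda|;E_i]$. Since $E_{i+1}\subset E_i$ and projection is nonexpansive,
$$e_{i+1}\le\tfrac12e_i+C\sqrt{K/n_i}\,\mathbb P(E_i),\qquad e_0\le2.$$
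After multiplication by $(3/2)^{i+1}$, this recursion has contraction factor $3/4$. Unrolling and summing it gives
$$\sum_in_ie_i\le C\sum_i\sqrt{Kn_i}\,\mathbb P(E_i).$$

For every arm,
$$0\le\mu_k-\lambda a_k\le\big(\mu_k-\lambda_ia_k-f(\lambda_i)\big)+2|\lambda_i-\lambda|.$$
Using (1) and completing the last block, we obtain
$$B-\lambda\,\mathbb E\,\mathrm{REW}\le\sum_i\big(\mathbb E[D_i;E_i]+2n_ie_i\big)\le C\sum_i\sqrt{Kn_i}\,\mathbb P(E_i)\le C\sqrt K\,\mathbb E\sqrt N.$$
The last step holds because the block lengths grow geometrically and the last block started has length at most $2N$. Jensen's inequality and $\mathbb EN\le(B+1)/\mu$ finish the proof. ∎

## B Proof of Proposition 2

We have $\mathbb E\,\mathrm{REW}\ge\mathbb EN/2$ and $\mathrm{OPT}\le2B/\mu$. It therefore suffices to show that
$$\mathbb EN\ge\min\Big\{\frac B{8\theta},\frac{\theta B^2}{128K\mu}\Big\}.\tag{4}$$
For $\theta>1$, this follows from $N\ge B$. Assume $\theta\le1$.

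Put $J=\lfloor\theta B/8\rfloor\ge\theta B/16$ and $n=B/(4\theta)$. Let $\sigma_j\le\infty$ be the time at which session $j$ ends, with $\sigma_0=0$. The first $t$ pulls of any session cost at most $\theta t+2/\theta$. Thus
$$S_s\le\theta n+2J/\theta\le B/2\qquad\text{for all }s\le\min\{n,\sigma_J\}.$$
If $\mathbb P(\sigma_J>n)\ge1/2$, it follows that $\mathbb EN\ge n/2$, which gives (4).

Otherwise, fix an arm of drift $\mu$. For each $j\le J$, with probability at least $1/(2K)$ we have $\sigma_{j-1}\le n$ and session $j$ draws this arm. Such a session starts before ruin, with remaining budget at least $B/2$.

Let $Y_t$ be the cost of its first $t$ pulls. Let $\tau$ be the first $t$ at which the session ends or $Y_t>B/2$. All these $\tau$ pulls are counted in $N$. Hoeffding's lemma gives
$$\mathbb Ee^{\theta X}\le e^{\theta\mu+\theta^2/2}\le e^{\theta^2},$$
so $e^{\theta(Y_t-\theta t)}$ is a supermartingale. By Ville's inequality, the session ever ends with probability at most $1/e$. Since $Y_\tau>0$ always, Wald's identity yields
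$$\mu\,\mathbb E\tau=\mathbb EY_\tau\ge(1-1/e)B/2\ge B/4.$$
Summing over the sessions gives $\mathbb EN\ge\frac J{2K}\cdot\frac B{4\mu}$, which proves (4). ∎

## C Proof of Theorem 2

For $\ell\in\mathbb R^K$ and $a>0$, let the *water level* $y(a,\ell)$ be the unique solution of $\sum_k(\ell_k-y)^+=a$. Define
$$g(z,\ell)=\sum_ke^{\min\{\ell_k,z\}}-e^z,\qquad U(b,\ell)=\int_0^{b^+}g\big(y(a,\ell),\ell\big)\,da,\qquad A_j(\ell)=\sum_{k\ne j}e^{\ell_k}.$$
The function $U$ is continuous and vanishes for $b\le0$. Let $\mathbf e_j$ be the $j$-th unit vector.

**Lemma 1 (Properties of the Potential).** *For all $\ell$ and $j$, the following hold.*

*(a) The map $b\mapsto U(b,\ell)$ is nondecreasing and $A_j(\ell)$-Lipschitz.*

*(b) For $b\ge0$, we have $U(b,0)=K(K-1)(1-e^{-b/K})$ and*
$$(K-1)\,b\,e^{\min_k\ell_k-b}\le U(b,\ell)\le K^2e^{\max_k\ell_k}.$$

*(c) For every $b$, the quantity $U(b+u,\ell+u\mathbf e_j)-A_j(\ell)u$ is a convex function of $e^u\in(0,\infty)$.*

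We first deduce the theorem. Let $\mathbb P_0$ be the law under which every arm is $P$. Let $\mathcal F_n$ contain the policy's random seed and the first $n$ observations. Let $\ell_k(n)$ be the sum of $\log(dQ/dP)$ over those observations that come from arm $k$. Then
$$\frac{d\mathbb P_k}{d\mathbb P_0}\Big|_{\mathcal F_n}=e^{\ell_k(n)}.$$
Set $b_n=\delta(B-S_n)$ and $U_n=U(b_n,\ell(n))\,\mathbb I\{N>n\}$.

Suppose that $N>n$ and that the next arm is $I_{n+1}=j$. Let $X$ be its cost and $Z$ its log-likelihood ratio, and write $A_j=A_j(\ell(n))$. Under $\mathbb P_0$, the variable $Z$ is integrable, since $-\delta X\le Z\le e^Z$. We have
$$\ell(n+1)=\ell(n)+Z\mathbf e_j,\qquad b_{n+1}=b_n+Z-(Z+\delta X),$$
where $Z+\delta X\ge0$ by (2). The pull does not change $A_j$. Also $U_{n+1}=U(b_{n+1},\ell(n+1))$, since both sides vanish if $N=n+1$. Part (a) therefore gives
$$U_{n+1}\ge\big[U(b_n+Z,\ell(n)+Z\mathbf e_j)-A_jZ\big]-\delta A_jX.$$
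Since $\mathbb E_0[e^Z\mid\mathcal F_n]=1$, part (c) and Jensen's inequality yield
$$\mathbb E_0[U_{n+1}\mid\mathcal F_n]\ge U_n-\delta\mu_PA_j.$$

Taking expectations and changing measure in each term of $A_j$, we get
$$\mathbb E_0U_n-\mathbb E_0U_{n+1}\le\delta\mu_P\sum_k\mathbb P_k(N>n,\ I_{n+1}\ne k).$$
By part (b), $\mathbb E_0U_m\le K^2\sum_k\mathbb P_k(N>m)\to0$ as $m\to\infty$. Summing the preceding inequality from time $n$ onward gives
$$\mathbb E_0U_n\le K\delta W\qquad\text{for every }n\ge0.\tag{5}$$
Taking $n=0$ and using part (b) proves the first inequality of the theorem. The second follows from $1-e^{-s}\ge s-s^2/2$. ∎

### C.1 Proof of Lemma 1

**Parts (a) and (b).** Let $k_0$ maximize $\ell_k$. The level $y=y(a,\ell)$ satisfies $\ell_{k_0}-a\le y\le\ell_{k_0}-a/K$. Therefore
$$g(y,\ell)=\sum_{k\ne k_0}e^{\min\{\ell_k,y\}}.$$
This lies between $0$ and $A_{k_0}\le A_j$, which proves (a). It also lies between $(K-1)e^{\min_k\ell_k-a}$ and $(K-1)e^{\ell_{k_0}-a/K}$, and equals the latter when $\ell=0$. Integration proves (b).

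**Part (c).** Put $A=A_j(\ell)$, $v=\ell_j+u$ and $v_0=\ell_j-b$, so that $b+u=v-v_0$. Write $F(v)=U(b+u,\ell+u\mathbf e_j)$. Since $F$ is continuous, it suffices to show that it is piecewise $C^1$ and that
$$\Phi(v)=e^{-v}\big(F'(v)-A\big)$$
is nondecreasing. Define
$$m(z)=\sum_{k\ne j}(\ell_k-z)^+,\qquad\kappa(z)=\#\{k\ne j:\ell_k>z\},\qquad G(z)=\sum_{k\ne j}e^{\min\{\ell_k,z\}}.$$
Then $g(z,\ell+u\mathbf e_j)=G(z)-(e^z-e^v)^+$. Let $v_1\ge v_0$ be the unique solution of $m(v_1)=v_1-v_0$. We consider three ranges.

*Range $v<v_0$.* Here $F=0$, so $\Phi=-Ae^{-v}$ is increasing.

*Range $v_0<v<v_1$.* For $0<a\le v-v_0$, the solution $z(a)$ of $m(z)=a$ exceeds $v_1$, and hence exceeds $v$. It is therefore the water level. Let $H(z)=A-G(z)+e^z\ge e^z$. Then
$$F(v)=\int_0^{v-v_0}\big[A-H(z(a))+e^v\big]da,$$
and so
$$\Phi(v)=1+v-v_0-e^{-v}H\big(z(v-v_0)\big).$$
Except at finitely many points, $H'(z)=e^z(1-\kappa(z))$ and $z'(a)=-1/\kappa(z(a))$. Hence
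$$\frac d{da}H(z(a))=e^{z(a)}\Big(1-\frac1{\kappa(z(a))}\Big)\le H(z(a)).$$
Thus $e^{-v}H(z(v-v_0))$ is nonincreasing, and $\Phi$ is increasing.

*Range $v>v_1$.* At $a=v-v_0$, the water level is $v_1$. We change variables from $a$ to the level $z$, for which $da=-(\kappa(z)+\mathbb I\{z<v\})\,dz$. This gives
$$F(v)=\int_{v_1}^\infty\kappa(z)\big[G(z)-(e^z-e^v)^+\big]dz+\int_{v_1}^vG(z)\,dz.$$
Consequently $F'(v)=e^vm(v)+G(v)$, and
$$\Phi(v)=-\sum_{k\ne j}\varphi\big((\ell_k-v)^+\big),\qquad\varphi(s)=e^s-1-s.$$
This is nondecreasing because $\varphi$ increases on $[0,\infty)$.

It remains to check the junctions. At $v_0$, the left derivative of $F$ is zero, and the right derivative is nonnegative because $F\ge0=F(v_0)$. If $v_1>v_0$, both one-sided derivatives at $v_1$ equal $e^{v_1}m(v_1)+G(v_1)$. So $\Phi$ has no downward jump. ∎

## D Proof of Theorem 1

Since $\rho\le\rho_{\rm coin}$, it suffices to bound $\rho$ from below and $\rho_{\rm coin}$ from above.

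### D.1 Achievability

For an instance with smallest drift $\mu$, let $\xi=\sqrt{B\mu/K}$, so that $x\le\xi\le B$. By Proposition 1, `MOSS-R` earns a fraction at least $1-C_1/\xi$ of $\mathrm{OPT}$, for a universal $C_1\ge1$. Hence $1-\rho\le\min\{1,C_1/x\}$.

For the other estimate, use each of the following with probability $1/3$:

- the blind policy;
- `MOSS-R`;
- `SCAN`$(\theta_i)$ with $\theta_i=2^ixK/B$, where $i\ge0$ is drawn with probability $2^{-i-1}$.

The blind policy always contributes at least $1/(6K)$ to the fraction. This suffices when $\xi\le2/K$. If $\xi\ge2C_1$, then `MOSS-R` contributes at least $1/6$.

In the remaining case, choose $i$ with $4C_1\xi\le2^ix<8C_1\xi$. Then $\theta_iB\ge8$ and $\theta_i\ge2\xi^2K/B=2\mu$. Moreover,
$$\min\{\mu/\theta_i,\ \theta_iB/K\}\ge\xi/(8C_1).$$
This value of $\theta$ is used with probability at least $x/(48C_1\xi)$. By Proposition 2, it contributes at least $cx$. Therefore $\rho\ge c\min\{1,1/K+x\}$.

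### D.2 Converse

In Corollary 1 we have $t\le2x$, so $\rho_{\rm coin}\le1/K+2x$. For $x\le2$, its first inequality also gives $1-\rho_{\rm coin}\ge c$.

For $x>2$, we follow Auer et al. (2002). Put $\delta=\mu_*/(4x)$, and let $Q$ and $P$ be coins with drifts $\mu_*$ and $\mu_*+\delta$. Then $\mathrm{KL}(P\|Q)\le\delta^2/(1-\mu_*^2)\le2\delta^2$.

Let $n=\lfloor B/(4\mu_*)\rfloor\ge B/(8\mu_*)$, and let $T_k'$ count the pulls of arm $k$ among the first $n$. Pinsker's inequality gives
$$\mathbb E_kT_k'\le\mathbb E_0T_k'+n\delta\sqrt{\mathbb E_0T_k'}.$$
Since $\delta^2n/K\le1/64$, averaging yields
$$\frac1K\sum_k\mathbb E_kT_k'\le\frac nK+n\delta\sqrt{\frac nK}\le\frac{5n}8.$$
The accumulated drift in $n$ pulls is at most $B/2$. By Doob's maximal inequality,
$$\mathbb P_k(N\le n)\le\frac{4n}{B^2}\le\frac1{Kx^2}\le\frac18.$$
Since $N-T_k\ge n-T_k'-n\,\mathbb I\{N\le n\}$, the average of $\mathbb E_k[N-T_k]$ is at least $n/4$. Now (3) gives
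$$1-\rho_{\rm coin}\ge\frac{\delta n}{4\bar B}\ge\frac1{256x}.\qquad∎$$

## E Proof of Theorem 3

Corollary 1 gives the upper bound. For the lower bound, fix an integer $d\ge2$ and consider the following policy.

A *turn* pulls one arm until the net cost of the turn is $+1$, so there are exactly $\bar B$ turns. The policy orders the arms uniformly at random and assigns turns cyclically. The first time the net cost within a turn reaches $-(d-1)$, it *commits*: all later turns go to that arm.

By the gambler's ruin formula, a turn on a coin of drift $\mu$ reaches this level with probability
$$q(\mu)=\frac1{1+\zeta+\dots+\zeta^{d-1}},\qquad\zeta=\frac{1+\mu}{1-\mu}.$$
With $q(1)=0$, this function is continuous and strictly decreasing on $[0,1]$. It is smooth near zero, with $q(0)=1/d$ and $q'(0)=-(1-1/d)$.

Let $s_k$ be the expected fraction of turns given to arm $k$. It is a polynomial in the numbers $q_j=q(\mu_j)$, with coefficients depending only on $B$ and $K$. Label the arms so that $\mu_1$ is the smallest drift. A turn on arm $k$ has mean length $1/\mu_k$, so
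$$\frac{\mathbb E\,\mathrm{REW}}{\mathrm{OPT}}=\sum_ks_k\frac{\mu_1}{\mu_k}.$$

By symmetry, $s_k=1/K$ whenever all the $q_j$ are equal. Put $\beta=\bar B/(2K)$. In the cyclic order, each turn belongs to arm $j$ with probability $1/K$. A commitment with $r$ turns left gives it $r-\lfloor r/K\rfloor$ extra turns. Since $K$ divides $\bar B$,
$$\partial_js_j(0)=\frac1{K\bar B}\sum_{r=0}^{\bar B-1}\Big(r-\Big\lfloor\frac rK\Big\rfloor\Big)=\frac{(K-1)\beta}K.$$
Symmetry and $\sum_ks_k=1$ then give $\partial_js_1(0)=-\beta/K$ for $j\ne1$.

Fix $\eta\in(0,1)$. Choose $d>1/\eta$ so large that, on $[0,1/d]^K$, we have $s_k\ge(1-\eta)/K$ for all $k$ and $-\partial_js_1\ge(1-\eta)\beta/K$ for all $j\ne1$. Integrating the gradient of $s_1$ from $(q_1,\dots,q_1)$ to $(q_1,\dots,q_K)$ gives
$$\frac{\mathbb E\,\mathrm{REW}}{\mathrm{OPT}}\ge\frac1K+\frac{1-\eta}K\sum_{j\ne1}\Gamma_j,\qquad\Gamma_j=\beta\big(q(\mu_1)-q(\mu_j)\big)+\frac{\mu_1}{\mu_j}.$$

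We claim that, for all small $\mu_*$,
$$\Gamma_j\ge2(1-\eta)\sqrt{\beta\mu_*}\qquad\text{whenever }\mu_*\le\mu_1\le\mu_j\le1.$$
Suppose this fails along a sequence $\mu_*\to0$. Then $\Gamma_j\to0$, so $\mu_1/\mu_j\to0$ and $\mu_1\to0$. Also $q(\mu_j)\to q(0)$, which forces $\mu_j\to0$. Hence $q(\mu_1)-q(\mu_j)\sim(1-1/d)\mu_j$, and eventually
$$\Gamma_j\ge(1-\eta)\beta\mu_j+\frac{\mu_1}{\mu_j}\ge2\sqrt{(1-\eta)\beta\mu_*}.$$
This is a contradiction, so the claim holds. Since $2\sqrt{\beta\mu_*}=\sqrt{2\bar B\mu_*/K}$ and $\eta$ is arbitrary, the theorem follows. ∎

## F Proof of Theorem 4

Take $\theta\in(0,1)$ and $\delta=\theta-\theta^2$. Since $\psi$ is increasing on $[0,\infty)$,
$$\log\frac{dQ}{dP}=-\delta X+\psi(\theta)-\psi(\theta^2)\ge-\delta X,$$
so (2) holds. The drift of $\nu_\theta$ is $\psi'(\theta)\sim\theta\,\mathrm{Var}_\nu(X)$. Hence the reward rates $r_P$ and $r_Q$ are positive for small $\theta$, and $r_P/r_Q\to0$. Below, every $o(1)$ is uniform over policies.

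Let $\mathbb P_*$ be the law under which every arm is $\nu$. Under it, the successive costs $X_1,X_2,\dots$ are i.i.d. whatever the policy. They are centered and nondegenerate, so $N<\infty$ almost surely. Put $h=\mathbb E_*S_N$.

**Total expenditure.** There is $M<\infty$ such that $\mathbb E(X-s)^+\le M\,\mathbb P(X>s)$ for all $s\ge0$, under every $\nu_\theta$ with $\theta\in[0,1]$. This is immediate for bounded costs. For Gaussian costs, it follows because the mean residual life is decreasing. Conditioning on the history before each pull gives, under $\mathbb P_*$ and every $\mathbb P_k$,
$$0\le\mathbb E[S_N-B;\,N>n]\le M\,\mathbb P(N>n).\tag{6}$$
In particular, $B\le h\le B+M$.

For fixed $n$, let $\epsilon=\theta\sum_{i\le n}|X_i|+n\psi(\theta)$. On $\mathcal F_n$, the log-densities of $\mathbb P_0$ and of each $\mathbb P_k$ with respect to $\mathbb P_*$ are at most $\epsilon$ in absolute value. So is each $\ell_k(n)$. Dominated convergence gives
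$$\mathbb E_k[S_N-B;N\le n]=\mathbb E_*[S_N-B;N\le n]+o(1),\qquad\mathbb P_k(N>n)=\mathbb P_*(N>n)+o(1).$$
Using (6) and then letting $n\to\infty$, we obtain
$$\mathbb E_kS_N=h+o(1).\tag{7}$$

**Wasted expenditure.** By (5) and Lemma 1(b),
$$KW\ge(K-1)\,\mathbb E_*\big[(B-S_n)\,e^{-2\epsilon-\theta(B-S_n)};\,N>n\big].$$
As $\theta\to0$, the expectation tends to $\mathbb E_*[B-S_n;N>n]$. By optional stopping at $N\wedge n$, this equals $B+\mathbb E_*[S_N-B;N\le n]$, which tends to $h$ as $n\to\infty$. Therefore
$$W\ge(1-1/K)\,h-o(1).\tag{8}$$

**Conclusion.** By (1), (7) and (8),
$$\frac1K\sum_k\mathbb E_k\mathrm{REW}_\pi=\frac{r_Q}K\sum_k\mathbb E_kS_N-(r_Q-r_P)W\le r_Q\Big(\frac hK+o(1)\Big).$$
By (1) and (7), both $\mathrm{OPT}$ and the expected reward from always pulling the $Q$-arm equal $r_Q(h+o(1))$. This gives the upper bound $1/K+o(1)$. The blind policy selects the $Q$-arm with probability $1/K$ and has positive expected reward otherwise, so it attains the limit. ∎
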